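# Between Fragments and Executions: Intra-Option Learning for Semi-Markov Options

Claude

*Autonomous unpublished manuscript*

## Abstract

The model of a Markov option can be learned from *fragments*, single transitions that need not come from running the option. Sutton, Precup, and Singh (1998) conjectured that nothing similar is feasible for *semi-Markov* options, whose decisions depend on their whole history, and that these must be run to termination. We settle this question for linear MDPs with arbitrarily many states, $d$ features, and options lasting at most $H$ steps. Polynomially many fragments determine the model, but extracting it from them can take exponential time. Our main result is that a small amount of execution removes this obstacle for all options together. We give a polynomial-time method that predicts the outcomes of any sequence of semi-Markov options, even if they are chosen adversarially and each is executed only once. When transition densities are bounded, its *total* squared error is $\tilde O(Hd)$. For one option executed $m$ times, its mean squared error is $\tilde O(Hd/m^2)$, against order $1/m$ for averaging the executions. Both bounds are optimal among polynomial-time methods, up to logarithmic factors.

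## 1. Behavior with Memory

Consider a hospital deciding whether to adopt a treatment protocol. It has millions of records, each showing a patient's condition, a treatment, and the condition a day later. If the protocol responds only to the present condition, its results can be predicted by working backward through the records one day at a time. But real protocols remember. They avoid a drug that failed last week, and give up after a third relapse. So does a software agent that reads its entire transcript before each action. Even in a Markov world, the behavior we want to know about is often not Markov.

Sutton, Precup, and Singh (1998) formalized such behavior as a semi-Markov option, and distinguished two ways of learning about options. *SMDP methods* average the outcomes of complete executions. *Intra-option methods* use single transitions, so that one piece of experience informs many options. They developed intra-option methods for Markov options, and suggested that semi-Markov options admit only SMDP methods (their Sections 7 and 8). If so, every behavior with memory would have to be learned about separately, by trying it many times. To avoid this we would need a method that is:

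**General** It should accept any option, however it uses its history.

**Scalable** Its data and computation should be polynomial in the option's duration and independent of the number of states.

**Cumulative** What is learned about one option should carry over to others.

Earlier methods meet these requirements only in part. Importance sampling is general, but its variance can be exponential in the duration (Precup, Sutton, and Singh, 2000). Fragments can be stitched into artificial executions if one can find a fragment that begins at or near the end of another (Fonteneau et al., 2013; Mandel et al., 2016). This handles small state spaces, but not those in which states never recur. There one uses regression, which is well understood for Markov policies in linear MDPs (Jin et al., 2020; Duan, Jia, and Wang, 2020) and has been carried over to hierarchical policies (Deng and Hanna, 2026). Applied to a general option, however, it needs a value function for every content of the option's memory.

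Known lower bounds for evaluation with history-dependent policies concern statistical difficulty under partial observability (Zhang and Jiang, 2025; Jajoo, 2026). Computational barriers are known for finding good policies (Kane et al., 2022; Golowich, Moitra, and Rohatgi, 2024). The barrier we study arises in evaluating a given policy, in fully observed MDPs where finding a good one is easy.

## 2. Between Fragments and Executions

We treat fragments as plentiful and executions as scarce, and ask what each contributes.

The first part of the paper (Sections 4 and 5) shows that fragments contain all the information needed, but that no efficient method can extract it. An option with memory can tell a real trajectory from any that can be efficiently assembled out of fragments, and can behave differently on it. In this sense the conjecture is right, for a computational reason.

The second part (Section 6) shows that SMDP methods are nevertheless far from the best feasible ones. An execution can be used to find where a simulator built from fragments misleads the option, and then to repair the simulator. Only a limited amount of repair is ever needed, whichever options come later.

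For bounded transition densities, and $H$ and $d$ at least logarithmic in the computation allowed, the worst-case squared errors are as follows, up to logarithmic factors.

| Method | One option, executed $m$ times | Total over $m$ options, each predicted and then executed once |
|---|---|---|
| SMDP averaging | $1/m$ | $m$ |
| Best in polynomial time | $\min\{1/m,\ Hd/m^2\}$ | $\min\{m,\ Hd\}$ |
| Exponential time | arbitrarily small | arbitrarily small |

## 3. Linear MDP Framework

The state set is countable and the action set is finite. We write $z=(s,a)$ for a state–action pair and $x$ for a next state. Steps are numbered $t=0,\dots,H-1$, and the dynamics may depend on $t$. In a *linear MDP* (Jin et al., 2020),
$$P_t(x\mid z)=\langle\phi(z),\mu_t(x)\rangle,$$
where the features $\phi(z)\in\mathbb R^d$ are known and the vectors $\mu_t(x)$ are not. There is one unknown vector per state, so the transition probabilities cannot in general be estimated from a sample of reasonable size.

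A *fragment* for step $t$ is an independent draw $(z',x')$, with $z'$ from a fixed distribution $\nu_t$ and $x'\sim P_t(\cdot\mid z')$. We assume that $E\{\phi(z')\phi(z')^\top\}$ is known and nonsingular, and change coordinates at each step to make it the identity. The dependence of $\phi$ on $t$ is suppressed. We assume that the fragments cover the features, in that $\|\phi(z)\|^2\le C$ for all $z$. Necessarily $d\le C$. For any $z$ and any bounded $f$,
$$E\{\langle\phi(z),\phi(z')\rangle f(x')\}=\sum_xP_t(x\mid z)f(x),\qquad E\{\langle\phi(z),\phi(z')\rangle^2\}\le C.\tag{1}$$
Thus any one-step expectation can be estimated by a weighted average of fragments. The weights may be negative.

Let $\rho_t$ be the distribution of $x'$, and let $\theta_t(x)=E\{\phi(z')\mid x'=x\}$, taken to be zero where $\rho_t(x)=0$. By (1),
$$P_t(x\mid z)=\rho_t(x)\,\langle\phi(z),\theta_t(x)\rangle.\tag{2}$$
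These inner products are the *transition densities*. They lie in $[0,C]$, and we let $L\in[1,C]$ be a known upper bound on them. Where $\rho_t(x)>0$, the density has mean 1 over $z'\sim\nu_t$, so
$$\|\theta_t(x)\|^2=E\{\langle\phi(z'),\theta_t(x)\rangle^2\}\le L.\tag{3}$$

A *semi-Markov option* is given by an initial state $s_0$ and a randomized procedure that maps each history $h=(s_0,a_0,\dots,s_t)$ to an action or to the decision to stop. It stops by time $H$. A *question* about the option is a known function $F$ from terminated histories to $[0,1]$, and its *value* is $v=E\{F\}$. With rewards that are known functions of the transitions, the reward part of an option's model is the value of a question after rescaling. So are its discounted probability of terminating in a given set, and the backup of any bounded value function. We regard each option as coming with its question.

Besides fragments, a learner has two resources. An *execution* is a complete history produced by running the option in the MDP. A *call* runs the option's procedure on any history the learner chooses, whether or not that history is possible. Calls do not involve the environment. In running times we count calls, evaluations of $\phi$ and $F$, and arithmetic operations as single steps.

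## 4. Learning from Fragments Alone

We begin with an observation. If the usual regression estimate is applied to histories in place of states, its statistical accuracy does not suffer.

**Theorem 1 (Fragments Suffice)** *From $N\ge CH$ fragments per step and no executions, one can compute an unbiased estimate of $v$ with variance at most $2CH/N$, using $O(HN^H)$ calls.*

**Proof:** Define random functions $U_t$ on histories of length $t$, starting from $U_H=F$. Let $(z_i',x_i)$ be the fragments for step $t$. For a history $h$ ending in $s$, call the option $N$ times. If the $i$th call stops, put $\xi_i=F(h)$. If it returns $a$, put
$$\xi_i=\langle\phi(s,a),\phi(z_i')\rangle\,U_{t+1}(h,a,x_i).$$
Let $U_t(h)$ be the average of the $\xi_i$.

Given the function $U_{t+1}$, the $\xi_i$ are independent, and by (1) their mean is the true one-step backup of $U_{t+1}$. By induction, $E\{U_t(h)\}$ is the true value of continuing from $h$.

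Let $\sigma_t^2=\sup_h\operatorname{Var}U_t(h)$. The backup of $U_{t+1}$ has variance at most $\sigma_{t+1}^2$ by Jensen's inequality, and $E\{\xi_i^2\}\le C(1+\sigma_{t+1}^2)$ by (1). Therefore
$$1+\sigma_t^2\le(1+C/N)(1+\sigma_{t+1}^2).$$
Hence $U_0(s_0)$ has variance at most $e^{CH/N}-1\le 2CH/N$. Computing it expands a tree of degree $N$ and depth $H$. $\diamond$

If the weights were nonnegative, we could sample paths in this tree instead of expanding it. With weights of both signs, the answer can be a tiny difference between huge sums. The next section shows that this difficulty cannot be avoided.

## 5. The Need for Executions

### 5.1 Options Known through Calls

The options we construct contain *locks*. A lock checks that several consecutive transitions were all possible, and only then acts on a secret bit. Every real execution passes the check. The fragments have exactly the distribution of the individual transitions being checked, but they do not join up.

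**Theorem 2 (Executions Are Necessary)** *Consider a learner that uses at most $T$ fragments per step and $T$ calls in all. Let $\lambda=16\lceil\ln(6TH)\rceil$, and suppose $H,d\ge3\lambda$. There is an integer $J=\Omega(Hd/\lambda^2)$ such that each of the following occurs in some linear MDP of dimension at most $d$, with $C\le d$ and $L=2$.*

1. *For some sequence of $m$ options, each executed once after the learner predicts its value, the expected total squared error is at least $\min\{m,J\}/6$.*
2. *For some option, the mean squared error after $m\ge0$ executions is at least $\min\{m+1,J\}/(64(m+1)^2)$.*

In particular, with $H=d$ and no executions, a small constant error requires $T=2^{\Omega(H)}$.

**Proof:** *The MDP.* The states are $\{\pm1\}^\lambda$ and the actions are $0,\dots,K$, where $K+1=\lfloor d/(\lambda+1)\rfloor$. Action 0 leads to a uniform state. One further action, `claim`, has the same transitions and features as action 0 and pays reward 1. The question is whether the option claims.

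For each step $t$, action $k\ge1$, and pair of states $\{x,-x\}$, independently draw a *label* $\ell_{t,k}(x)$ uniformly from the signed unit vectors $\pm e_1,\dots,\pm e_\lambda$. Put $\ell_{t,k}(-x)=-\ell_{t,k}(x)$ and
$$P_t(x\mid s,k)=2^{-\lambda}\bigl(1+\langle\ell_{t,k}(x),s\rangle\bigr).$$
These probabilities sum to 1 and preserve the uniform distribution. A transition is *possible* when the inner product is $+1$. Let $\nu_t$ be uniform on states and on actions $0,\dots,K$. Let $\phi(s,k)$ hold $\sqrt{K+1}\,(1,s)$ in the $k$th of $K+1$ blocks and zero elsewhere. The MDP is linear with identity second moments, $C=(K+1)(\lambda+1)\le d$, and $L=2$.

*The options.* Choose $\lfloor(H-2)/\lambda\rfloor$ disjoint windows of $\lambda$ consecutive steps among steps $1,\dots,H-2$. A lock consists of a window and an action $k\ge1$, and $J$ is the number of locks. Each lock has an independent uniform secret bit. Its option takes action 0 until the window and action $k$ throughout it. It then claims if all transitions in the window were possible and the bit is 1, and in any case stops. On histories of any other form it stops. The value of this option is its bit. Different locks involve disjoint sets of labels.

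*The fragments.* Give the learner $T$ fragments for every step. Call them *scattered* if any two of their $2TH$ start and end states have inner product at most $\lambda/2$ in absolute value. The end states of scattered fragments involve distinct labels, which are independent and have mean zero. Averaged over the labels, each scattered data set therefore has the same probability as if all its states were independent and uniform. By Hoeffding's inequality, the fragments fail to be scattered with probability at most $4(TH)^2e^{-\lambda/8}\le1/9$.

Condition on scattered fragments. The labels remain independent. Consider a transition from $s$ to $x$ at step $t$ under action $k$. If no fragment for $(t,k)$ ends at $\pm x$, the transition is possible with probability $1/2$. If one does, and starts at $y$, then the label of its end state is uniform on $y_1e_1,\dots,y_\lambda e_\lambda$. The probability is then at most $(1+|\langle s,y\rangle|/\lambda)/2$.

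If this bound exceeds $3/4$, then by scattering no fragment ends at $\pm s$. The preceding transition in the window, which enters $s$, then has probability $1/2$. Thus, of any two consecutive transitions, one has probability at most $3/4$. Any fixed history passes a given lock with probability at most $(3/4)^{\lambda/2}$.

*The calls.* Suppose the learner receives executions of a set of locks chosen independently of the labels, bits, and fragments. Call the other locks *untried*. Consider an *ideal run*, in which calls are answered as though all untried bits were 0. Given the fragments, this run is independent of the labels of the untried locks. Each call concerns at most one lock. The event $\mathcal G$ that no call in the ideal run passes an untried lock therefore has
$$\Pr\{\mathcal G^c\}\le 1/9+T(3/4)^{\lambda/2}\le1/4.$$
On $\mathcal G$ the real and ideal runs coincide. Moreover, the untried bits are independent of the ideal run and $\mathcal G$ jointly.

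For part 1, present the options of $\min\{m,J\}$ different locks in turn, followed by arbitrary options. Each of these locks is untried when its value is predicted, so each contributes at least $\frac14\Pr\{\mathcal G\}>\frac16$.

For part 2, let $J'=\min\{m+1,J\}$ and $\epsilon=1/(2(m+1))$. The option follows each of $J'$ locks with probability $\epsilon$, and otherwise stops at once. This is a semi-Markov option, since each action before the final check can be drawn conditionally on the earlier actions. Its value is $\epsilon$ times the sum of the bits. The number $U$ of these locks left untried by $m$ executions has $E\{U\}\ge J'/2$. The mean squared error is at least
$$\frac{\epsilon^2}{4}E\{U\mathbf 1_{\mathcal G}\}\ge\frac{\epsilon^2}{4}\Bigl(\frac{J'}2-\frac{J'}4\Bigr)=\frac{J'}{64(m+1)^2}.$$
Both bounds hold on average over labels and bits, and hence for some choice of them. $\diamond$

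### 5.2 Options Known through Their Programs

One might hope to do better by reading the option's program. Two cryptographic assumptions rule this out. Here *indistinguishable* means that polynomial-size circuits have negligible advantage.

The first assumption is an efficient injective map $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose output on a uniform input is indistinguishable from uniform. This implies pseudorandom functions (Goldreich, Goldwasser, and Micali, 1986). The second is an *indistinguishability obfuscator* (see Jain, Lin, and Sahai, 2021). This is an efficient randomized compiler that preserves a circuit's function, and whose outputs on equivalent circuits of equal size are indistinguishable. We use $G$ in the manner of Sahai and Waters (2014).

**Theorem 3 (The Program Does Not Help)** *Under these assumptions, consider any polynomial-time learner given the option's program and fragments, but no executions. It has mean squared error at least $1/4-o(1)$, as $H\to\infty$, on some polynomial-size option in a linear MDP with $d=2$, $C=10$, and $L=4$.*

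**Proof:** Let $\lambda=H-1$. Let $f_k:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ be a pseudorandom function whose key includes a uniform mask added to its output. States are strings of $3\lambda$ bits. Draw a key $k_t$ for each step.

The action `pure` leads to $(r,f_{k_t}(r))$ with $r$ uniform. The action `junk` leads to a uniform state, and `mix` does each of these with probability $1/2$. Fragments use `mix` and `junk` equally often. Their features are $\sqrt2e_1$ and $\sqrt2e_2$, and `pure` has features $\sqrt2(2e_1-e_2)$. The action `claim` is a rewarded copy of `junk`. This gives the stated constants.

The option takes `pure` $\lambda$ times, and then claims if an obfuscated circuit accepts the $\lambda$ resulting states. In the first case, the circuit accepts when each state has the form $(r,f_{k_t}(r))$ for its step, so $v=1$. In the second, it always rejects, so $v=0$. All circuits are padded to one size. We pass from the first case to the second by indistinguishable changes.

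First, replace the junk half of `mix` by $(r,f_{k'_t}(r))$, with fresh keys $k'_t$. This is indistinguishable by pseudorandomness. Draw $y\in\{0,1\}^\lambda$ uniformly, and rename the keys as $\kappa_{t,y_t}=k_t$ and $\kappa_{t,1-y_t}=k'_t$. The renamed keys and the fragments are jointly independent of $y$.

Second, change the circuit. For each of its inputs it finds the unique bit $c_t$ such that the input has the form $(r,f_{\kappa_{t,c_t}}(r))$, rejecting if there is no unique such bit. It accepts if $G(c)=Y$, where $Y=G(y)$. Because of the masks, the two functions at each step differ everywhere, except with total probability $\lambda2^{-\lambda}$. Since $G$ is injective, the old and new circuits are then equivalent.

Third, replace $Y$ by a uniform string, which is permitted because $y$ occurs nowhere else. Except with probability $2^{-\lambda}$, the circuit now rejects everything, and we replace it by that of the second case. Finally, undo the first change.

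We may assume the learner's output $\hat v$ lies in $[0,1]$. It is indistinguishable in the two cases, and $\hat v^2+(1-\hat v)^2\ge1/2$. $\diamond$

## 6. Intra-Option Learning with Executions

We now turn to the main result. By (2), we could simulate the MDP if we knew $\theta_t(x)$ for the end states of our fragments: we would resample them with weights $\langle\phi(z),\theta_t(x)\rangle$. We cannot estimate these vectors, because each $x$ may be seen only once. But they need only be right in the respects that options notice.

An execution shows what an option notices. Cut the execution at step $t$, append a state $x$, and let the option finish in the simulator. The result is a number $g(x)$ that can be computed for *any* state. By (1), fragments tell us what the mean of $g$ ought to be. If the simulator gives a different mean, we shift weight toward or away from states with high $g$.

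Several ingredients here are familiar. Correcting a model along real trajectories, or against its own value function, appears in Ross and Bagnell (2012), Farahmand (2018), and Vemula et al. (2023). Reweighting a distribution until tests cannot tell it from the truth appears in Trevisan, Tulsiani, and Vadhan (2009) and Dwork et al. (2021). Our final estimate is of the doubly robust kind (Jiang and Li, 2016), and we save a factor of $H$ by summing variances along a trajectory, as in Azar, Munos, and Kappen (2013). What we add is to run a separate $d$-dimensional online learner for every possible next state, reconstructing it only when that state turns up. Averaging their regrets gives a bound that requires neither a restricted class of options nor an estimable class of transition models.

### 6.1 Learning the Weight of One State

The learner for one state is the online Newton method (Hazan, Agarwal, and Kale, 2007), with the projection of Luo et al. (2016). Let $\operatorname{clip}$ denote truncation to $[0,L]$. Start with $u=0$ and $A=I$. On receiving a nonzero vector $\psi$, predict $p=\operatorname{clip}\langle\psi,u\rangle$. On then receiving a number $c$, perform in order
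$$u\leftarrow u-\frac{\langle\psi,u\rangle-p}{\psi^\top A^{-1}\psi}A^{-1}\psi,\qquad A\leftarrow A+c^2\psi\psi^\top,\qquad u\leftarrow u-2LcA^{-1}\psi.\tag{4}$$

**Lemma 1 (Regret for One State)** *Suppose there are at most $m$ inputs, with $\|\psi_j\|^2\le C$ and $|c_j|\le2$. If $\|\theta\|^2\le L$ and every $p_j^*=\langle\psi_j,\theta\rangle$ lies in $[0,L]$, then*
$$\sum_j\Bigl[c_j(p_j-p_j^*)-\tfrac14c_j^2(p_j+p_j^*)\Bigr]\le\tfrac14+Ld\ln(1+4mC).\tag{5}$$

**Proof:** Consider $(u-\theta)^\top A(u-\theta)$, which is initially at most $L$. The first operation in (4) projects $u$, in the norm defined by $A$, onto a slab containing $\theta$, so it does not increase this quantity. The other two add
$$c^2(p-p^*)^2-4Lc(p-p^*)+4L^2c^2\psi^\top A^{-1}\psi,$$
where $A$ is the updated matrix. Here $(p-p^*)^2\le L(p+p^*)$. Also $c^2\psi^\top A^{-1}\psi=1-\det A_{\rm old}/\det A$, which is at most the increase in $\ln\det A$. The final $\ln\det A$ is at most $d\ln(1+4mC)$. Sum over $j$ and divide by $4L$. $\diamond$

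### 6.2 The Method

There are $m$ rounds. In each, the learner receives an option, predicts its value, and sees one execution. Set $\zeta=H^{-2}m^{-4}$ and $N=\lceil5HC^2/\zeta^3\rceil$.

A *simulator* holds, for each step, a pool of $N$ fragments $(z_i',x_i)$ and a vector $u_i$ for each. From the pair $z$ it moves to $x_i$ with probability $k_i(z)$ proportional to $w_i(z)=\operatorname{clip}\langle\phi(z),u_i\rangle$. If all these weights are zero, it chooses uniformly.

For each step the learner keeps a list of *lessons*, initially empty. A lesson $(\psi,g,b,\alpha)$ consists of a feature vector, a randomized procedure $g$ from states to $[0,1]$, and numbers $b\in[0,1]$ and $\alpha\in[-1,1]$. To *replay* a list on a state $x$, run (4) from its initial values through the lessons in order, using fresh randomness for each $g$ and taking
$$c=y+y^2,\qquad y=\alpha\,(g(x)-b).\tag{6}$$

A round proceeds as follows.

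1. After receiving the option, draw a fresh pool for each step. Obtain each $u_i$ by replaying that step's list on $x_i$. Store the resulting simulator.

2. Run the option $N$ times in the simulator. Announce the average $\hat v$ of $F$ as the *prediction*.

3. Observe the execution. For each step $t$ at which it acts, with history $h_t$ and pair $z_t=(s_t,a_t)$, define $g(x)$ to be the average of $F$ over $N$ continuations of $(h_t,a_t,x)$ in the stored simulator. Evaluate $g_i=g(x_i)$ on the pool for step $t$, and compute
$$b_t=\sum_ik_i(z_t)g_i,\qquad Y_r=\frac1N\sum_i\langle\phi(z_t),\phi(z_i')\rangle g_i^r\quad(r=1,2).$$
Truncate $Y_1$ and $Y_2$ to $[0,1]$. Put $D_t=b_t-Y_1$ and $\hat q_t=Y_2-2b_tY_1+b_t^2$. Choose $\alpha_t\in[-1,1]$ to maximize $\alpha D_t-2\alpha^2\hat q_t$, and append $(\phi(z_t),g,b_t,\alpha_t)$ to the list for step $t$.

4. Let $\tau$ be the first time $t$ at which the execution stops or $\sum_{s<t}|D_s|\ge1$. Let $F$ now denote the answer on the execution, and put $b_\tau=F$ if it stops at $\tau$. Announce the *corrected estimate*
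$$\tilde v=\hat v-X,\qquad X=\sum_{t<\tau}D_t+b_\tau-F.$$

The procedure in a lesson uses a stored simulator, whose vectors have already been computed. One replay therefore never triggers another, and the total time and number of fragments are polynomial in $m$, $H$, and $C$.

### 6.3 The Total Error

**Theorem 4 (Intra-Option Learning of Semi-Markov Options)** *In every linear MDP the following hold, with $M=O\bigl(LHd\log^2(2mC)\bigr)$ and an absolute implied constant.*

1. *For any $m$ options with values $v_1,\dots,v_m$, each of which may be chosen with full knowledge of all earlier rounds,*
$$E\Bigl\{\sum_{j=1}^m(\hat v_j-v_j)^2\Bigr\}\le M.$$
2. *Suppose the rounds present each option of a fixed library $n$ times, in a fixed order. Let $\bar v_o$ be the average of the corrected estimates for option $o$. Then*
$$\sum_oE\{(\bar v_o-v_o)^2\}\le M/n^2.$$

**Proof:** We define a measure $R$ of the simulator's disagreement with the MDP along an execution. We show that the sum of $R$ over all rounds is small, and then that $R$ controls the errors.

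*Definitions.* Consider one round. Let $V_t(h)$ be the expected answer when the option continues from $h$ in the round's simulator, and let $V=V_0(s_0)$. Along the real execution, let $W_t$ be the simulated value just after the option's decision at time $t$. Thus $W_t=F$ if it stops, and otherwise $W_t=\sum_ik_i(z_t)V_{t+1}(h_t,a_t,x_i)$. For steps at which it acts, put
$$\Delta_t=\sum_xP_t(x\mid z_t)\bigl(W_t-V_{t+1}(h_t,a_t,x)\bigr),\qquad q_t=\sum_xP_t(x\mid z_t)\bigl(W_t-V_{t+1}(h_t,a_t,x)\bigr)^2,$$
$$R_t=\max_{|\alpha|\le1}\,(\alpha\Delta_t-2\alpha^2q_t),\qquad R=\sum_tR_t.$$
All of $|\Delta_t|$, $q_t$, and $R_t$ lie in $[0,1]$.

*Sampling errors.* Consider the lesson made at step $t$. Let $E_x$ denote expectation over a fresh $x\sim\rho_t$, a replay of the earlier lessons on $x$, and the randomness of $g(x)$. Let $p=\operatorname{clip}\langle\phi(z_t),u\rangle$, where $u$ is the result of the replay, and let $p^*=\langle\phi(z_t),\theta_t(x)\rangle$. By (2), weighting by $p^*$ changes the distribution of $x$ to $P_t(\cdot\mid z_t)$.

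Condition on the earlier rounds, the option, the execution, and the simulator at steps after $t$. These determine the procedure $g$, and the tuples $(z_i',x_i,u_i,g_i)$ are then independent and identically distributed. Hence
$$\frac1N\sum_iw_i(z_t),\qquad\frac1N\sum_iw_i(z_t)g_i,\qquad Y_1,\qquad Y_2$$
estimate $E_x\{p\}$, $E_x\{pg\}$, $E_x\{p^*g\}$, and $E_x\{p^*g^2\}$, each with mean squared error at most $C^2/N$. For the last two we use (1).

Given the simulator and the execution, $g(x)$ has mean $V_{t+1}(h_t,a_t,x)$ and variance at most $1/N$. So $b_t$ estimates $W_t$ with mean squared error at most $1/N$. Let $\mathcal E$ be the event that all five estimates are within $\zeta$ of their targets at every step of the round. By Chebyshev's inequality, $\Pr\{\mathcal E\}\ge1-\zeta$.

On $\mathcal E$, both $D_t$ and $E_x\{p^*(b_t-g)\}$ equal $\Delta_t+O(\zeta)$, and both $\hat q_t$ and $E_x\{p^*(g-b_t)^2\}$ equal $q_t+O(\zeta)$. Furthermore $\sum_iw_i(z_t)(g_i-b_t)=0$ by the definition of $b_t$, so $E_x\{p(g-b_t)\}=O(\zeta)$.

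*The total disagreement is small.* Define the *gain* of the lesson, with $c$ as in (6), to be
$$\Gamma=E_x\bigl\{c(p-p^*)-\tfrac14c^2(p+p^*)\bigr\}.$$
Imagine replaying the final list for step $t$ on a fresh $x\sim\rho_t$. By (2) and (3), Lemma 1 applies with $\theta=\theta_t(x)$ for every outcome of the replay. Averaging (5) shows that the gains in this list sum to at most $\frac14+Ld\ln(1+4mC)$, however the options were chosen.

Since $|y|\le1$ in (6), we have $c^2\le4y^2$. Hence $c-c^2/4\ge y$ and $c+c^2/4\le y+2y^2$. Since $p$ and $p^*$ are nonnegative,
$$\Gamma\ge\alpha_tE_x\{p(g-b_t)\}+\alpha_tE_x\{p^*(b_t-g)\}-2\alpha_t^2E_x\{p^*(g-b_t)^2\}.$$
On $\mathcal E$ the right side is $\alpha_tD_t-2\alpha_t^2\hat q_t+O(\zeta)$, which is $R_t+O(\zeta)$ by the choice of $\alpha_t$. Off $\mathcal E$ we still have $\Gamma\ge-4L\ge R_t-5L$. Summing over steps and rounds gives
$$\sum_{\rm rounds}E\{R\}\le H\bigl(\tfrac14+Ld\ln(1+4mC)\bigr)+O(LHm\zeta)=O\bigl(LHd\log(2mC)\bigr).\tag{7}$$

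*The correction has the right mean.* Condition now on the earlier rounds, the option, and the whole simulator. Let $\mathcal F_t$ record the execution through its decision at time $t$, and the randomness used for its lessons through step $t$. Whenever the option acts at time $t$,
$$E\{W_{t+1}\mid\mathcal F_t\}=W_t-\Delta_t.\tag{8}$$
Thus $W_t+\sum_{s<t}\Delta_s$ is a martingale with mean $V$, and $\tau$ is a bounded stopping time. It follows that
$$X^*=\sum_{t<\tau}\Delta_t+W_\tau-F\quad\text{has conditional mean}\quad V-v.\tag{9}$$

*The correction is small.* Keep the same conditioning. Let $\sigma$ be the first time $t$ at which the execution stops or $\sum_{s<t}|\Delta_s|\ge1$. Put
$$S=\sum_{t<\sigma}|\Delta_t|\le2,\qquad Q=\sum_{t<\sigma}q_t.$$
By Jensen's inequality and (8),
$$q_t\le E\{(W_{t+1}-W_t)^2\mid\mathcal F_t\}\le E\{W_{t+1}^2-W_t^2\mid\mathcal F_t\}+2|\Delta_t|.$$
From any stopping time, therefore, the remaining part of $Q$ has conditional mean at most 5, and exceeds 10 with conditional probability at most $1/2$. Each $q_t$ is at most 1. Applying this bound at the successive times when the partial sum reaches $0,11,22,\dots$ gives $\Pr\{Q>11k\}\le2^{-k}$. Take $k=\lceil\log_2(2m)\rceil$.

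For any $\alpha\in[0,1]$, using $\alpha\operatorname{sign}(\Delta_t)$ in the definition of $R_t$ for $t<\sigma$ gives $R\ge\alpha S-2\alpha^2Q$. If $Q\le11k$, the choice $\alpha=S/(44k)$ gives $R\ge S^2/(88k)$. Removing the conditioning, we obtain
$$E\{S^2\}\le88k\,E\{R\}+2/m.\tag{10}$$

Since $|D_t|\le1$, the definition of $\tau$ gives $|X|\le3\min\{1,\sum_t|D_t|\}$. On $\mathcal E$ this is at most $3S+O(H\zeta)$. Also $|X-X^*|$ is $O(H\zeta)$ on $\mathcal E$ and $O(H)$ always, so $E\{(X-X^*)^2\}=O(H^2\zeta)=O(m^{-4})$. Together with (7) and (10), these bounds give
$$\sum_{\rm rounds}E\{(X^*)^2\}=O\bigl(LHd\log^2(2mC)\bigr).\tag{11}$$

*The two claims.* By (9) and Jensen's inequality, $E\{(V-v)^2\}\le E\{(X^*)^2\}$. Also $E\{(\hat v-V)^2\}\le1/N\le m^{-4}$. Part 1 follows from (11).

For part 2, write $\tilde v_j-v_j=Z_j+e_j$, where $Z_j$ is the quantity $V-v-X^*$ of round $j$ and $E\{e_j^2\}=O(m^{-4})$. By (9), $Z_j$ has mean zero given the earlier rounds, and its second moment is at most that of $X^*$. The $Z_j$ are therefore uncorrelated, and
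$$\sum_oE\{(\bar v_o-v_o)^2\}\le\frac2{n^2}\sum_jE\{Z_j^2\}+\frac mn\,O(m^{-4}).$$
Part 2 follows from (11), since $n\le m$. $\diamond$

Part 2 bounds the error of an entire library, and the size of the library enters only through a logarithm. For a single option and bounded $L$, it says that $\tilde O(\sqrt{Hd}/\epsilon)$ executions give accuracy $\epsilon$, where averaging needs order $1/\epsilon^2$. Theorem 2, with $T$ polynomial, shows that both parts are optimal up to logarithmic factors. It also shows that averaging cannot be improved by more than a constant factor until there have been about $Hd$ executions.

Part 1 also applies to planning. Suppose a planner searches among semi-Markov options by any means, even by exploiting flaws in the earlier simulators, and submits its favorite in each round. By Markov's inequality, the expected number of rounds in which the predicted value is wrong by more than $\epsilon$ is at most $M/\epsilon^2$.

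## 7. Conclusion

In linear MDPs, the distinction between Markov and semi-Markov options is one of computation. Fragments determine the models of both kinds. For options with memory, an efficient learner also needs executions, because they supply real histories that it cannot construct for itself. What an execution reveals is then useful for every later option. As a result, the total error over a lifetime of new behaviors grows only polylogarithmically with their number.

These results have limits. They assume exactly linear dynamics and fragments that cover the features. The method's polynomial cost is large, and we have not tried to reduce it. The upper and lower bounds match when the transition densities are bounded, and we do not know whether the factor $L$ in Theorem 4 is needed in general. The most important open question is whether the same economy of executions is possible when the features must themselves be learned.
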